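# Near-optimal Swap-regret Bounds for Continuum-armed Bandits in Unknown General-sum Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we study an agent who, in each of $T$ rounds of an unknown game, selects one of $K$ channels together with a rate vector in $[0,1]^d$ and observes only her own reward. We take $d$ fixed and $T\ge K^2$ large. The main result concerns rewards that are concave and Lipschitz in the rate: for every $K\ge2$, the minimax swap regret is $T(K^2/T)^{1/(d+2)}$ up to a factor $T^{o(1)}$. Thus two channels and one rate already force swap regret $T^{2/3-o(1)}$. We also determine the exponent for smooth concave rewards when $K\ge2$, and for Lipschitz, smooth and threshold rewards when $K\ge1$. The upper bounds hold with high probability for the instantaneous swap regret against adaptive opponents. The lower bounds hold even for the pseudo-regret against oblivious opponents. For one channel with concave Lipschitz rewards and $d\ge2$, we place the exponent of $T$ in $(\frac d{d+1},\frac{d+1}{d+2}]$ but do not determine it.

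## 1 INTRODUCTION

A *continuum-armed bandit* models a learner who tunes a real parameter and sees only the reward of the value she tried. Such learners are common in networks. A host chooses a sending rate, and a wireless device chooses both a channel and a rate. The reward depends on the choices of other agents, whom the learner cannot observe.

Huang and Pan [2023] use these examples to motivate *multi-agent bandits in unknown general-sum games*. Their performance measure is the *swap regret*, the gain available from consistently replacing each played action by another one. If all agents keep it small, their joint play approaches a correlated equilibrium. For $K$ arms, Huang and Pan give a high-probability bound of $\tilde O(K\sqrt T)$.

Rates, however, are continuous. Running a finite-armed algorithm on a grid in $[0,1]$ gives swap regret $\tilde O(T^{3/4})$, and there is reason to hope for much less. Network utilities are often concave in the agent's own rate. For concave Lipschitz rewards on an interval, the bandit *external* regret is $\tilde O(\sqrt T)$ [Bubeck and Eldan, 2016], and so is the *full-information* swap regret [Hu et al., 2026].

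The main contribution of this work is to determine the bandit swap regret for the choice of a channel and a rate. Up to subpolynomial factors, the number of rounds needed to guarantee average swap regret $\epsilon$ is
$$K^2\epsilon^{-2-\alpha}.$$
With at least two channels, $\alpha=d$ for concave Lipschitz rewards and $\alpha=d/2$ for concave smooth rewards. Without concavity, $\alpha$ doubles, for any number of channels. So concavity, which removes the dimension from the exponent of the external regret, only halves the dimension for the swap regret.

The upper bounds are assembled from known tools. The difficulty is the lower bound for concave rewards. The opponent must push the agent through almost every point of a fine grid, so that each point poses its own learning problem. But when the best rate moves, the agent can return to an old action and cancel the regret she accumulated there.

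To address this problem, we draw a random swap function whose conditional expectation improves every action away from the current best rate, while the best rate visits the whole grid. The key construction is a *ratchet*. It makes correlated mean-zero changes to the way the swap function shifts the rate and to the way it switches between two channels. The product of these changes is a drift that we can steer deterministically.

Sec. 2 reviews related work, Sec. 3 gives the model, and Sec. 4 describes the algorithm. The results are stated in Sec. 5, and Sec. 6 concludes. Full proofs are in the Appendix.

## 2 RELATED WORKS

**Swap regret with finitely many arms:** Blum and Mansour [2007] reduced swap regret to external regret. Bandit bounds of $\tilde O(K\sqrt T)$ were given for the pseudo-regret by Stoltz [2005] and Ito [2020], and for the instantaneous regret by Huang and Pan [2023]. Dagan et al. [2024] and Peng and Rubinstein [2024] treat very large action sets, and Kontogiannis et al. [2026] treat combinatorial bandits. Our Lemma 5.7 uses the tree with randomly skipped subtrees from the lower bounds of Dagan et al. and of Peng and Rubinstein. Our Lemma 5.5 uses the hidden good arm of Auer et al. [2002].

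**Swap regret with continuous actions:** The closest works assume full information. Fishelson et al. [2025] obtain $\tilde O(T^{(d+1)/(d+2)})$ for Lipschitz losses on a convex set and $\tilde O(T^{(d+2)/(d+4)})$ for smooth losses. Hu et al. [2026] obtain $\tilde O(\sqrt T)$ for convex Lipschitz losses on an interval. Cancellation of past errors also arises in calibration, and Theorem 5.9 borrows the nested binary search of Qiao and Valiant [2021]. Our ratchet is named by analogy with noise-driven transport in physics [Reimann, 2002].

**Continuum-armed bandits:** The external regret is understood for Lipschitz rewards [Kleinberg, 2004, Kleinberg et al., 2019] and for threshold rewards [Kleinberg and Leighton, 2003]. We adapt the embeddings of finitely many arms used in these works. Threshold rewards describe posted pricing as well as bandwidth probing [Karp et al., 2000]. Table 1 compares the exponents.

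Table 1: Exponents of $T$ with bandit feedback, for fixed $K$ and $d$

| Rewards | Finite-armed bound on a grid | Minimax swap regret (this work) |
|---|---|---|
| Concave Lipschitz, $K\ge2$ | $\frac{2d+1}{2d+2}$ | $\frac{d+1}{d+2}$ |
| Concave smooth, $K\ge2$ | $\frac{d+1}{d+2}$ | $\frac{d+2}{d+4}$ |
| Lipschitz | $\frac{2d+1}{2d+2}$ | $\frac{2d+1}{2d+2}$ |
| Smooth | $\frac{d+1}{d+2}$ | $\frac{d+1}{d+2}$ |
| Threshold | $\frac34$ | $\frac34$ |
| Concave Lipschitz, $K=1$, $d\ge2$ | $\frac{2d+1}{2d+2}$ | in $(\frac d{d+1},\frac{d+1}{d+2}]$ |

## 3 PROBLEM FORMULATION

### 3.1 THE CHANNEL-AND-RATE MODEL

We consider one of $N$ agents. Her action set is $A:=[K]\times[0,1]^d$, and an action $a=(k,x)$ consists of a channel and a rate vector. In round $t$, the other agents' actions determine a loss function $\ell^t:A\to[0,1]$, equal to one minus her reward. Given the past, $\ell^t$ is independent of her random draws in round $t$. She plays $a^t$ and observes only $\ell^t(a^t)$.

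Call a function *1-regular* if it is 1-Lipschitz, and *2-regular* if it also has a 1-Lipschitz gradient. Let $s\in\{1,2\}$. The losses belong to one of three classes, known to the agent.

- **Concave rewards:** each $\ell(k,\cdot)$ is convex and $s$-regular. Put $\alpha:=d/s$.
- **Regular rewards:** each $\ell(k,\cdot)$ is $s$-regular. Put $\alpha:=2d/s$.
- **Threshold rewards:** $d=s=1$ and $\ell(k,x)=1-x\mathbf 1[x\le u_k]$ for some $u_1,\dots,u_K\in[0,1]$. Put $\alpha:=2$.

### 3.2 SWAP REGRET

For a swap function $F:A\to A$, let
$$R(T,F):=\sum_{t=1}^T\big(\ell^t(a^t)-\ell^t(F(a^t))\big).$$
The *instantaneous swap regret* is $R^{\rm swap}(T):=\sup_FR(T,F)$. The *pseudo-regret* $\sup_F\mathbf E R(T,F)$ is at most $\mathbf ER^{\rm swap}(T)$. We assume $T\ge\max\{K^2,3\}$ and write
$$\epsilon_T:=(K^2/T)^{1/(2+\alpha)}.$$
The letters $c,C,C_0,C_1,\dots,T_0$ denote positive constants that depend only on $d$. The values of $c$ and $C$ may change from line to line.

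## 4 THE LCE-CR ALGORITHM

The algorithm, *learning for correlated equilibrium with continuous rates (LCE-CR)*, keeps one subroutine for each grid point. It combines them by the two-stage sampling of Ito [2020]. Each subroutine uses exploration by optimization [Lattimore and Szepesvári, 2020], in a high-probability form adapted from Foster et al. [2022].

Given $\epsilon\in(0,1]$, let $\kappa=c/\log(e/\epsilon)\le1$ be as in Fact A.1. Set
$$m:=\lceil(2d/(\kappa\epsilon))^{1/s}\rceil,\qquad G:=[K]\times\{0,1/m,\dots,1\}^d.$$
For concave rewards, let $\mathcal L$ be the loss class restricted to $G$, and let $\Psi:=8K(1+\log_2(1/\epsilon))/(\kappa^3\epsilon)$. Otherwise let $\mathcal L:=[0,1]^G$ and $\Psi:=|G|/\epsilon$. In both cases $\mathcal L$ is convex.

Each subroutine holds a positive distribution $w$ on $G$. A *plan* for $w$ consists of a distribution $p$ on $G$ and distributions $w_{a,Y}\ge w/9$ on $G$, for $a\in G$ and $Y\in\{0,1\}$. The plan is *valid* if, for all $\ell\in\mathcal L$ and $a^*\in G$,
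$$\mathbf E\Big[\ell(a)-\ell(a^*)+24\Psi\Big(\sqrt{w(a^*)/w_{a,Y}(a^*)}-1\Big)\Big]\le3\epsilon,\tag{1}$$
where $a\sim p$ and $Y\sim\mathrm{Ber}(1/4+\ell(a)/2)$.

**Algorithm 1** The LCE-CR algorithm

1. For each $b\in G$, let $w_b$ be uniform on $G$.
2. For $t=1,\dots,T$:
   - For each $b$, take a valid plan for $w_b$, with sampling distribution $p_b$.
   - Find a distribution $P^t$ with $P^t=\sum_bP^t(b)p_b$.
   - Draw $b^t\sim P^t$, play $a^t\sim p_{b^t}$, and observe $\ell^t(a^t)$.
   - Draw $Y^t\sim\mathrm{Ber}(1/4+\ell^t(a^t)/2)$.
   - Replace $w_{b^t}$ by the distribution that its plan assigns to $(a^t,Y^t)$.

## 5 ANALYTICAL RESULTS

### 5.1 REGRET UPPER BOUND

The first lemma shows that the agent can cheaply test whether a better action exists.

**Lemma 5.1.** *For each $\bar\ell\in\mathcal L$ there is a distribution $p$ on $G$ such that every $f\in\mathcal L$ satisfies*
$$\langle p,\bar\ell\rangle-\min_Gf\le3\epsilon+\Psi\sum_ap(a)\big(f(a)-\bar\ell(a)\big)^2.$$

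**Lemma 5.2.** *Every positive distribution $w$ on $G$ has a valid plan.*

**Theorem 5.3.** *For each of the three classes, run LCE-CR with $\epsilon=\epsilon_T$, and let $S:=K\epsilon_T^{-d/s}$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$R^{\rm swap}(T)\le C(\log T)^C\,\epsilon_TT\Big(1+\frac{\log(1/\delta)}S\Big).$$

*Proof Sketch.* For a fixed swap function, (1) yields one supermartingale for all subroutines together. We then take a union bound over swap functions on $G$. See Appendix A. □

### 5.2 REGRET LOWER BOUNDS

We first work in a *Gaussian model* with mean losses $\mu^t$ on $[K]\times X$. In round $t$, the agent picks $x^t\in X$ and a distribution $\pi^t$ over channels. She observes $\sum_k\pi^t(k)\mu^t(k,x^t)$ plus independent $\mathcal N(0,1)$ noise. Her regret against $F$ is
$$\sum_t\sum_k\pi^t(k)\big[\mu^t(k,x^t)-\mu^t(F(k,x^t))\big].$$

**Definition 5.4.** A *tour* with $M$ stops, gain $\gamma>0$ and spread $\Gamma\ge\gamma$ consists of:

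- a filtration $\mathcal H_1\subseteq\dots\subseteq\mathcal H_M$ and a random swap function $F$;
- fixed disjoint *cores* $O_1,\dots,O_M\subseteq[K]\times X$;
- $\mathcal H_i$-measurable functions $f_i$ on $[K]\times X$;
- events $V_i\in\mathcal H_i$ ("stop $i$ is made") with $\Pr(V_i)\ge1/2$.

On $V_i$, we require $|f_i(k,x)-f_i(k',x)|\le\Gamma$ for all $k,k',x$, and
$$\mathbf E[f_i(a)-f_i(F(a))\mid\mathcal H_i]\ \ge\ \begin{cases}\gamma,&a\notin O_i,\\-\Gamma,&a\in O_i.\end{cases}\tag{2}$$

A tour lets the opponent pose a fresh $K$-armed problem at every stop.

**Lemma 5.5.** *Given a tour with $K\ge2$, let $\Delta:=16\Gamma^2/\gamma$, and suppose that*
$$\lceil T/M\rceil\le K\gamma^2/(64\Delta^4).\tag{3}$$
*Then there is a distribution over mean sequences and swap functions under which every agent in the Gaussian model has expected regret at least $\gamma T/8$. Each $\mu^t$ is either zero or of the form $f_i(k,x)-\Delta\mathbf 1[k=\sigma]$.*

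The next lemma is the ratchet. It visits a constant fraction of a grid of mesh about $r$, with gain nearly $r$.

**Lemma 5.6.** *Let $d\ge1$, $J\ge2$, $r:=\sqrt d\,2^{-J}$ and $X:=[-8\sqrt d,8\sqrt d]^d$. There is a tour on $\{-1,1\}\times X$ with at least $cr^{-d}$ stops, all of them made, with spread $4r$ and gain $\gamma\in[re^{-C\sqrt J\log J},r]$. Its functions have the form $f_i(y,x)=g_i(x)+y\chi_i(x)$, and:*

*(a) $g_i$ is 1-Lipschitz, $|\chi_i|\le r$, and $F$ moves $x$ by at most $r$.*

*(b) $g_i(x)+y\chi_i(x)+\gamma y^2/64$ is jointly convex on $[-1,1]\times X$.*

*(c) $g_i$, $\chi_i$ and their gradients are bounded by $C$, and their Hessians by $C/r$.*

*Proof Sketch.* The swap function draws a new channel with mean $b(x)$ and shifts the rate along $v(x)(y-b(x))$. Both $v$ and $b$ are sums over the same random signs. Their covariation is deterministic, and we arrange for it to point at the current stop. The term $y\chi_i$ cancels the slowly varying part of the remaining fluctuation. The rapidly varying part is too small to matter. See Appendix C. □

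**Lemma 5.7.** *Take a two-channel tour with functions $g_i+y\chi_i$ that satisfies (a), has gain $\gamma_0\le r$, and makes all of its $M_0$ stops. For every $K\ge2$, there is a tour on $[K]\times X$ with at least $KM_0/6$ stops, gain $\gamma_0/8$ and spread $\Gamma\le C(\log K)^3r^2/\gamma_0$. On each channel, its functions equal some $g_i$ or $g_i\pm\chi_i$, plus a constant of size at most $\Gamma$.*

These three lemmas give the main result.

**Theorem 5.8.** *Let $T\ge\max\{K^2,T_0\}$. For every algorithm, there are a fixed loss sequence in the given class and a fixed swap function $F$ such that:*

*(i) for concave rewards and $K\ge2$,*
$$\mathbf ER(T,F)\ge\epsilon_TT\exp\big(-C\sqrt{\log T}\,\log\log T\big);$$

*(ii) for regular or threshold rewards and $K\ge1$,*
$$\mathbf ER(T,F)\ge\epsilon_TT/(\log T)^{15}.$$

With a single channel, one coordinate of the rate can imitate two channels. Doing so costs strictly less than one dimension.

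**Theorem 5.9.** *Consider concave rewards with $K=1$, $d\ge2$ and $T\ge T_0$. For every algorithm, there are a fixed loss sequence and a fixed $F$ with*
$$\mathbf ER(T,F)\ge T^{\frac{d-1+s}{d-1+2s}+c}.$$

The constant $c>0$ is very small, so a gap to the exponent $\frac{d+s}{d+2s}$ of Theorem 5.3 remains. The lower bounds are proved in Appendices B–F.

### 5.3 CONVERGENCE TO CORRELATED EQUILIBRIA

A joint distribution of actions is an *$\epsilon$-correlated equilibrium* if no agent gains more than $\epsilon$ in expectation from any swap function.

**Theorem 5.10.** *Suppose that all $N$ agents of a fixed game have action set $A$, have losses in the same one of the three classes, and run LCE-CR independently. With probability at least $1-\delta$, their empirical joint distribution is an $\epsilon$-correlated equilibrium with $\epsilon=C(\log T)^C\epsilon_T(1+\log(N/\delta)/S)$.*

*Proof.* An agent's largest gain under the empirical distribution is her $R^{\rm swap}(T)/T$. Apply Theorem 5.3 with $\delta/N$ and take a union bound. □

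The agents need not know $N$ or $\delta$. Our lower bounds concern guarantees against arbitrary opponents, and they do not exclude faster convergence in self-play.

### 5.4 TIME AND SPACE COMPLEXITY

The weights take $|G|^2=\tilde O(S^2)$ numbers. Only one subroutine changes in a round. Each round therefore needs one stationary distribution and one new plan, which solves a convex feasibility problem in $O(|G|^2)$ variables. We have not tried to optimize this step.

## 6 CONCLUSION

We determined the exponents of both $K$ and $T$ in the bandit swap regret for concave rewards with at least two channels, and for regular and threshold rewards with any number of channels. The exact exponent for concave rewards with one channel remains open, as does the size of the subpolynomial factor in Theorem 5.8(i).

## A PROOFS FOR SECTION 5.1

We use Theorem 1 of Bubeck and Eldan [2016], rescaled to the unit cube.

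**Fact A.1.** *There is $c>0$ such that the following holds with $\kappa=c/\log(e/\epsilon)$. Let $h\ge0$ be convex and 1-Lipschitz on $[0,1]^d$, and let $\theta\in[\epsilon,1]$. Then there is a probability measure $\nu$ such that every convex 1-Lipschitz $g$ with $\min g<-\theta$ satisfies*
$$\nu\{x:|h(x)-g(x)|>\kappa\max(\theta,h(x))\}>\kappa.$$

Round $x$ to a random corner $\hat x$ of its grid cell, with $\mathbf E\hat x=x$. For $s$-regular $f$,
$$|\mathbf Ef(\hat x)-f(x)|\le dm^{-s}\le\kappa\epsilon/2,\tag{4}$$
and the difference is nonnegative if $f$ is convex.

*Proof of Lemma 5.1.* First let $\mathcal L=[0,1]^G$, and put $h:=\bar\ell-\min\bar\ell$ and $D:=\min\bar\ell-\min f$. Give each $a$ mass $\epsilon/(|G|\max(\epsilon,h(a)))$, and put the remaining mass on a minimizer of $\bar\ell$. Then $\langle p,h\rangle\le\epsilon$, which suffices if $D\le\epsilon$. Otherwise $|f-\bar\ell|=h+D$ at a minimizer of $f$. That point contributes at least $\epsilon D/|G|=D/\Psi$ to the sum.

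For concave rewards, extend $\bar\ell$ and $f$ to losses on $A$, and define $h$ and $D$ with minima over $A$. Consider the $J\le1+\log_2(1/\epsilon)$ scales $\theta_j=2^j\epsilon\le1$, $j\ge0$. Let $\nu_{k,j}$ be given by Fact A.1 for $h(k,\cdot)$ and $\theta_j$. On channel $k$, place the measure
$$\frac1{KJ}\sum_j\frac{\epsilon}{\max(\theta_j,h(k,x))}\,\nu_{k,j}(dx).$$
Put the remaining mass on a minimizer of $\bar\ell$, and let $p$ be the law after rounding. By (4), $\langle p,h\rangle\le2\epsilon$, which suffices if $D\le\epsilon$.

Otherwise choose $j$ with $\theta_j<D\le2\theta_j$, and let $k$ be the channel of a minimizer of $f$. By Fact A.1 and (4), on a set of $\nu_{k,j}$-measure greater than $\kappa$,
$$|\mathbf E(f-\bar\ell)(k,\hat x)|\ge\tfrac\kappa2\max(\theta_j,h(k,x)).$$
Jensen's inequality gives $\sum_ap(a)(f(a)-\bar\ell(a))^2\ge\kappa^3\epsilon\theta_j/(4KJ)\ge D/\Psi$. □

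*Proof of Lemma 5.2.* Use the variables $p(a)$ and $z(a,Y,b):=p(a)w_{a,Y}(b)$, which range over a polytope. On this polytope, $p^{3/2}z^{-1/2}$ is convex and continuous, with value zero at $p=0$. Hence the left side of (1) is convex and continuous. By the minimax theorem, it suffices to satisfy (1) on average over an arbitrary finitely supported prior on $(\ell,a^*)$.

Let $\omega$ be the law of $a^*$. Put $\bar\ell:=\mathbf E\ell$ and $f_b:=\mathbf E[\ell\mid a^*=b]$, with $f_b:=\bar\ell$ if $\omega(b)=0$. Take $p$ from Lemma 5.1.

Fix $a$, and let $\bar P$ and $P_b$ be the laws of $Y$ under $\bar\ell$ and $f_b$. Put
$$L_b:=P_b(Y)/\bar P(Y)\in[1/3,3],\qquad Z:=\sum_bw(b)L_b,\qquad w_{a,Y}(b):=w(b)L_b/Z\ge w(b)/9.$$
Let $U:=\sum_b\omega(b)\sqrt{L_b}$, which is at most 1 by Jensen's inequality. Since $\mathbf E_{\bar P}Z=1$, the prior mean of the square root in (1) is
$$\mathbf E_{\bar P}[\sqrt Z\,U]\le\tfrac12+\tfrac12\mathbf E_{\bar P}U=1-\tfrac14\sum_b\omega(b)\sum_Y\Big(\sqrt{P_b(Y)}-\sqrt{\bar P(Y)}\Big)^2.$$
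All these probabilities are at most $3/4$, so the inner sum is at least $(f_b(a)-\bar\ell(a))^2/6$. Also $\mathbf E\ell(a^*)\ge\sum_b\omega(b)\min_Gf_b$. Averaging Lemma 5.1 over $f=f_b$ proves the claim. □

*Proof of Theorem 5.3.* Restricting to swap functions $G\to G$ lowers the regret by at most $\epsilon T$. This follows from (4), or from rounding down in the threshold case. Fix such an $F$. Let $\mathbf E_t$ condition on the past and on $\ell^t$, and put
$$X_t:=\sqrt{w^t_{b^t}(F(b^t))\big/w^{t+1}_{b^t}(F(b^t))}.$$
Both $a^t$ and $b^t$ have conditional law $P^t$. So (1) gives
$$\mathbf E_t[\ell^t(a^t)-\ell^t(F(a^t))]\le3\epsilon+24\Psi(1-\mathbf E_tX_t).$$
Since $ue^{1-u}\le1$, the product $\prod_tX_te^{1-\mathbf E_tX_t}$ has expectation at most 1. Telescoping within each subroutine gives $\prod_tX_t\ge|G|^{-|G|/2}$.

Let $\iota:=|G|\log|G|+\log(2/\delta)$. By Markov's inequality, $\sum_t(1-\mathbf E_tX_t)\le3\iota/2$ except with probability $e^{-\iota}$. By the Azuma–Hoeffding inequality, $R(T,F)$ exceeds the sum of its conditional means by at most $\sqrt{2T\iota}$, except with probability $e^{-\iota}$. A union bound over the $|G|^{|G|}$ swap functions gives, with probability at least $1-\delta$,
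$$R^{\rm swap}(T)\le4\epsilon T+36\Psi\iota+\sqrt{2T\iota}\le5\epsilon T+37\Psi\iota.$$
For $\epsilon=\epsilon_T$, we have $|G|\le C(\log T)^CS$ and $\Psi S\le C(\log T)^C\epsilon_TT$ in each class. □

## B PROOF OF LEMMA 5.5

*Proof.* Split the rounds into at most $M$ consecutive blocks of length at most $L:=\lceil T/M\rceil$. Draw $\sigma_1,\dots,\sigma_M$ uniformly from $[K]$, independently of each other and of the tour. In block $i$, use the mean loss $f_i(k,x)-\Delta\mathbf 1[k=\sigma_i]$ on $V_i$, and zero otherwise.

Toss an independent coin with heads probability $\theta:=\gamma/(4\Gamma)$. On tails, let $F':=F$. On heads, let $F'(k,x):=(\sigma_j,x)$ for $(k,x)\in O_j$, and let $F'$ fix all actions outside the cores.

Fix a round in block $i$ and condition on $V_i$. Draw $k\sim\pi^t$, let $a:=(k,x^t)$, and let $k'$ be the channel of $F'(a)$. The action depends on the tour only through $\mathcal H_i$, so (2) applies to it. Given $a$, the $f_i$ part of the expected regret is at least $(1-\theta)\gamma-\theta\Gamma\ge\gamma/2$ outside $O_i$, and at least $-\Gamma$ inside. The expected regret of the round is thus at least $\gamma/2+\mathbf E\,\Xi$, where
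$$\Xi:=\Delta\big(\mathbf 1[k'=\sigma_i]-\mathbf 1[k=\sigma_i]\big)-2\Gamma\mathbf 1[a\in O_i],\qquad|\Xi|\le2\Delta.$$

Consider the null experiment in which the observations of block $i$ omit the $\Delta$ term. There $\sigma_i$ is independent of $a$, of $F$, of the coin and of the other $\sigma_j$, jointly. Hence
$$\mathbf E_0\,\Xi=\Pr\nolimits_0(a\in O_i)\big(\theta\Delta(1-1/K)-2\Gamma\big)\ge0.$$
Given $\sigma_i=\sigma$, the Kullback–Leibler divergence of the null experiment from the true one, up to the end of the block, is $\frac{\Delta^2}2\mathbf E_0\sum_t\pi^t(\sigma)^2$, with $t$ ranging over the block. These divergences sum over $\sigma$ to at most $\Delta^2L/2$. By Pinsker's and Jensen's inequalities, the total variation distance is at most $\frac\Delta2\sqrt{L/K}$. So (3) gives
$$\mathbf E\,\Xi\ge-2\Delta^2\sqrt{L/K}\ge-\gamma/4.$$
Each round therefore contributes at least $\Pr(V_i)\gamma/4\ge\gamma/8$. □

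## C PROOF OF LEMMA 5.6

*Proof.* **Step 1: stops.** Subdivide $[-\frac12,\frac12]^d$ dyadically down to level $J$. A cube $Q$ of level $j$ has center $z_Q$ and diameter $r_j:=\sqrt d\,2^{-j}$, so $r_J=r$. Traverse the cubes depth first. Each cube of level $j\ge1$ produces an *entry event* and an *exit event*.

The stops are the entries into those level-$J$ cubes whose grid indices, counted from 0, are all multiples of $\lceil11\sqrt d\rceil$. There are at least $cr^{-d}$ stops, and their centers $z_i$ are at least $11r$ apart. So the cores $O_i:=\{(y,x):|x-z_i|<5r\}$ are disjoint.

**Step 2: the intended drift.** Let $h:=\lceil\sqrt J\rceil$ and $a_j:=(C_1J^2)^{-j/h}$, with $C_1\ge1$ chosen in Step 4. Fix a smooth $\phi:\mathbb R\to[0,1]$ that equals 1 on $[4,11]$ and is supported in $[3,12]$. For $Q$ of level $j\ge1$, put
$$U_Q(x):=-a_j\,\phi\Big(\frac{|x-z_Q|}{r_j}\Big)\frac{x-z_Q}{|x-z_Q|}.$$
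For the root, put $U_0(x):=-\mathbf 1[|x|\ge3r_0]\,x/|x|$. Let $u_i$ be the sum of these fields over the $J+1$ cubes containing $z_i$.

If $z_i\in Q$, then $|z_i-z_Q|\le r_j/2$, while $|x-z_Q|\ge3r_j$ on the support of $U_Q$. Hence, for every such cube including the root,
$$-U_Q(x)\cdot(x-z_i)\ge\tfrac12|U_Q(x)|\,|x-z_i|.\tag{5}$$

**Step 3: the swap function.** For an event $e$ of a cube $Q$, let $U_e:=U_Q$ if $e$ is an entry and $U_e:=-U_Q$ if it is an exit. At any point, at most $C$ of these fields per level are nonzero, so at most $N_0:=CJ$ are nonzero in total. Give the events independent uniform signs $\xi_e$, and put
$$v:=2N_0\sum_e\xi_eU_e,\qquad b:=\frac1{2N_0}\sum_e\xi_e\mathbf 1[U_e\ne0],\qquad H(y,x):=U_0(x)+v(x)\big(y-b(x)\big).$$
Then $|b|\le1/2$ and $|H|\le CJ^2$. With a step size $\lambda$ chosen in Step 5, define
$$F(y,x):=(y',\,x+\lambda H(y,x)).$$
Here $y'=1$ if an independent uniform variable on $[0,1]$ is at most $(1+b(x))/2$, and $y'=-1$ otherwise.

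Let $\mathcal H_i$ be generated by the signs of the events up to and including stop $i$, and write $\mathbf E_i$ for conditioning on it. Let $v_i$ and $b_i$ be the corresponding partial sums. Among the later events, all entries and exits cancel, except for the exits from the cubes containing $z_i$. Thus
$$\mathbf E_i[vb]=v_ib_i+\sum_{e\text{ later}}U_e=v_ib_i-(u_i-U_0),$$
and so
$$\mathbf E_iH=u_i+v_i(y-b_i),\qquad\mathbf E_iy'=b_i.\tag{6}$$

**Step 4: the losses.** Let $\rho:=\sqrt{|x-z_i|^2+r^2}$ and $g_i:=\rho-\frac r2\log\rho$. Then
$$\nabla g_i=\Big(1-\frac r{2\rho}\Big)\frac{x-z_i}\rho.$$
The eigenvalues of $\nabla^2g_i$ are convex combinations of $\frac1\rho-\frac r{2\rho^2}$ and $\frac r{2\rho^2}$. Hence
$$\frac r{2\rho^2}I\preceq\nabla^2g_i\preceq\frac1rI,\qquad\text{and also}\qquad|\nabla^lg_i|\le C\rho^{1-l}\quad(l=1,2,3).\tag{7}$$

For $x$ outside the core, let $j^*$ be the least level with $5r_{j^*}\le|x-z_i|$. If $j^*\ge1$, then $|x-z_i|<10r_{j^*}$. Since $X$ is bounded, $\rho\le C_0r_{j^*}$ in all cases, for a suitable $C_0$. The level-$j^*$ term of $u_i$ has norm exactly $a_{j^*}$ at $x$. So (5) gives
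$$-\nabla g_i\cdot u_i\ge\frac{a_{j^*}|x-z_i|}{4\rho}\ge\frac{a_{j^*}}5.\tag{8}$$

Let $v_{i,j}$ be the level-$j$ part of $v_i$, so that $|\nabla^lv_{i,j}|\le CJa_jr_j^{-l}$ for $l\le2$. Fix a smooth $\zeta:\mathbb R\to[0,1]$ that equals 1 on $[0,1]$ and 0 on $[2,\infty)$. Put
$$\tilde v_i:=\sum_{j=1}^J\zeta\Big(\frac\rho{C_02^hr_j}\Big)v_{i,j},\qquad\chi_i:=\lambda\,\nabla g_i\cdot\tilde v_i.$$
Where the $j$-th cutoff is nonzero, $1/r_j\le2C_02^h/\rho$. The derivatives of order $l$ of the cutoff are at most $C\rho^{-l}$. With (7), this gives
$$|\nabla^l\chi_i|\le C\lambda J^24^h\rho^{-l}\qquad(l=0,1,2).\tag{9}$$

Outside the core, the cutoffs equal 1 for $j\le j^*+h$. Hence
$$|v_i-\tilde v_i|\le CJ^2a_{j^*+h}=Ca_{j^*}/C_1,$$
with $C$ independent of $C_1$. Choose $C_1$ to make this at most $a_{j^*}/15$. By (6), (8) and $|y-b_i|\le3/2$, outside the core we have
$$-\lambda\nabla g_i\cdot\mathbf E_iH+(y-b_i)\chi_i=-\lambda\nabla g_i\cdot\big(u_i+(v_i-\tilde v_i)(y-b_i)\big)\ge\lambda a_J/10.\tag{10}$$

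**Step 5: the step size.** Take $\Lambda=e^{C\sqrt J\log J}\ge\max\{128,20/a_J\}$ large enough that $|H|\le\Lambda$ and that the bound in (9) is at most $\lambda\Lambda\rho^{-l}$. Set $\lambda:=r\Lambda^{-4}$ and $\gamma:=r\Lambda^{-5}$. By Taylor's theorem, (7) and (9),
$$f_i(y,x)-f_i(F(y,x))\ge-\lambda\nabla g_i\cdot H+(y-y')\chi_i(x)-2\lambda^2\Lambda^2/r.$$
Outside the core, (10) shows that the conditional mean of the right side is at least $2\gamma-2\gamma/\Lambda\ge\gamma$.

Properties (a) and (c) follow from the bounds above. By (a), the channels differ by at most $2r$, and $F$ changes $f_i$ by at most $3r$. So the spread is $4r$. The map $F$ stays in $X$, because $v$ vanishes for $|x|>7\sqrt d$, and there $H$ points to the origin.

For (b), the Hessian block in $x$ is at least $\frac r{4\rho^2}I$, and the mixed derivative has norm at most $r\Lambda^{-3}/\rho$. By the Schur complement criterion, it suffices that $\gamma/32\ge4r\Lambda^{-6}$. This holds since $\Lambda\ge128$. □

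## D PROOF OF LEMMA 5.7

*Proof.* Take the deepest complete binary tree whose depth $D\ge0$ satisfies $3\cdot2^D-1\le K$. It has $2^D\ge K/6$ leaves. Assign one channel to each internal node. Assign two channels, and an independent copy of the given tour, to each leaf. To *move to a node* means to switch to its first channel and keep $x$. With $\bar D:=D+1$, put
$$\Theta:=512\bar D^2r,\quad\beta:=\frac{\gamma_0}{8\bar D\Theta},\quad\Theta':=\frac{4r}\beta,\quad\delta_1:=\frac1{2\bar D},\quad\delta_2:=8\bar D\beta.$$

Run the tours of the leaves from left to right. Each internal node independently skips its right subtree with probability $\delta_1$. This decision is revealed only after its left subtree is finished. A stop is made with probability at least $(1-\delta_1)^D\ge1/2$, and it keeps its core inside the two channels of its leaf.

At a stop, call the current leaf and its ancestors *active*. The channels of an active node of depth $j$ have loss $g_i-j\Theta$, with $\pm\chi_i$ added at the leaf. All other channels, including unassigned ones, have loss $g_i+\Theta'$. We take the spread $\Gamma:=2\Theta'=2^{15}\bar D^3r^2/\gamma_0$.

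With probability $\beta$, the swap function moves every action to the root. Otherwise it acts as follows.

- On the channels of a leaf, it applies the swap function of that leaf.
- At an internal node that skips its right subtree, it moves to the left child.
- At any other internal node, it moves to the right child with probability $\delta_2$.
- In all remaining cases, it fixes the action.

The coins with probabilities $\beta$ and $\delta_2$ are never revealed. We now check (2) at a stop that is made.

From a channel that is not active, the move to the root gains at least $\Theta'-r$. Any other move stays among such channels and loses at most $r$. The expected gain is at least $4r-\beta r-r\ge\gamma_0$.

From an active node, the move to the root costs at most $\beta\bar D\Theta=\gamma_0/8$ in expectation. The other branch has probability at least $1/2$. So it suffices that this branch gains $\gamma_0/2$ outside the core. There are three cases.

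- At the leaf, it gains at least $\gamma_0$ outside the core.
- At an internal node whose right child is active, it gains at least $\delta_2(\Theta-r)\ge\gamma_0/2$.
- At an internal node whose left child is active, the skip is still hidden. The branch gains at least $\delta_1\Theta/2-2\delta_2\Theta'=64\bar Dr$.

Inside the core, the expected gain is at least $-3r-\gamma_0/8\ge-\Gamma$. □

## E PROOF OF THEOREM 5.8

*Proof.* **Step 1: removing the Gaussian noise.** Suppose that the means satisfy $|\mu^t|\le1$ and have the regularity and convexity required by the class. Let $\varsigma:=1/(16\sqrt{\log T})$, and let $\bar Z_t$ be the Gaussian noise clipped to $\pm4\sqrt{\log T}$. Then
$$\ell^t:=\tfrac12+\varsigma(\mu^t+\bar Z_t)$$
belongs to the class. Any algorithm yields an agent in the Gaussian model: on observing $Y$, feed it $\frac12+\varsigma Y$ clipped to $[0,1]$. The two runs agree except with probability $2T^{-7}$. So a Gaussian lower bound $B$ gives expected regret at least $\varsigma B-O(T^{-6})$. By averaging, some fixed loss sequence and swap function attain this bound.

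**Step 2: concave rewards.** Write $\epsilon=\epsilon_T$ and $\Upsilon:=\exp(\sqrt{\log T}\log\log T)$. Combine Lemmas 5.6 and 5.7, map $X$ affinely onto $[0,1]^d$, and multiply all losses by $cr^{s-1}$. By (b) and (c), every channel is now convex and $s$-regular. If $r\ge T^{-3}$, the resulting tour has
$$M\ge cKr^{-d},\qquad\gamma\ge r^s\Upsilon^{-C_2},\qquad\Delta\le r^s\Upsilon^{C_2}.$$
Choose the least $J$ with $r^s\le\epsilon\Upsilon^{-4C_2}$. For large $T$, we then have $r\ge T^{-3}$ and $|\mu^t|\le1$. Since $T=K^2\epsilon^{-2-d/s}$ and $r^d\le\epsilon^{d/s}$,
$$\lceil T/M\rceil\le CK\epsilon^{-2}\le K\epsilon^{-2}\Upsilon^{2C_2}/64\le K\gamma^2/(64\Delta^4).$$
Lemma 5.5 and Step 1 prove (i).

**Step 3: finitely many arms with small gaps.** Let $\epsilon\le1$ and $2\le K'\le CT$, with $K'^2\ge\epsilon^2T$. Take $X$ to be a point. Apply Lemma 5.7, with $K'$ channels, to the trivial tour that has one stop, zero losses, the identity as swap function, both channels in its core, and $\gamma_0=r=8\epsilon/(\log T)^{13}$. We obtain
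$$M\ge K'/6,\qquad\gamma=\epsilon/(\log T)^{13},\qquad\Delta\le C\gamma(\log T)^6.$$
The left side of (3) is at most $7K'\epsilon^{-2}$, and the right side is at least $cK'\epsilon^{-2}(\log T)^2$. So for large $T$, Lemma 5.5 gives $K'$-armed means with $|\mu^t|\le\epsilon/\log T$ and Gaussian regret at least $\epsilon T/(8(\log T)^{13})$.

**Step 4: regular rewards.** Let $\epsilon=\epsilon_T$, $m:=\lceil\epsilon^{-1/s}\rceil$ and $K':=K(m+1)^d$, so that Step 3 applies. Index the arms by $(k,z)$ with $z\in\{0,1/m,\dots,1\}^d$. Fix a smooth $\varphi\ge0$ supported in $(-1,1)$ whose integer translates sum to 1, and let $\varphi_z(x):=\prod_l\varphi(m(x_l-z_l))$. Extend the means by
$$\mu^t(k,x):=\sum_z\varphi_z(x)\mu^t(k,z).$$
The derivatives of order at most $s$ are bounded by $Cm^s\epsilon/\log T$. So these functions are $s$-regular for large $T$.

Playing $(k,x)$ is exactly the mixed play with weights $\varphi_z(x)$. Define a random swap function that draws $z$ with these weights and outputs $F(k,z)$. Its expected regret equals that of the mixed play. Step 1 completes this case.

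**Step 5: threshold rewards.** Let $\epsilon=\epsilon_T$, $m:=\lceil2/\epsilon\rceil$ and $K':=Km$, so that Step 3 applies. Let $x_j:=\frac12+\frac j{2m}$ for $j\in[m]$. Given the means, draw the thresholds independently from $\{0,x_1,\dots,x_m\}$ with
$$\Pr(u^t_k\ge x_j)=\big(\tfrac14-\tfrac\varsigma2\mu^t(k,j)\big)/x_j.$$
For large $T$, these numbers lie in $[0,1]$ and decrease in $j$, because $|\mu^t|=o(1/m)$. The mean loss of $(k,x_j)$ is $\frac34+\frac\varsigma2\mu^t(k,j)$.

Associate each rate $x$ with the least $x_j\ge x$. The feedback at $x$ is determined by the success bit at $x_j$, and the loss at $x$ is no smaller. From a Gaussian observation $Y$ of arm $(k,j)$, simulate this bit with success probability $(\frac14-\frac\varsigma2Y)/x_j$, clipped to $[0,1]$. Clipping changes its law by $O(T^{-8})$. Hence the expected regret against the induced swap function is at least $\varsigma/2$ times the bound of Step 3, minus $O(T^{-6})$. Fixing the opponent's randomness proves (ii). □

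## F PROOF OF THEOREM 5.9

*Proof.* Let $\bar d:=d-1+2s$. Take the tour of Lemma 5.6 in dimension $d-1$, scaled as in Step 2 of Appendix E. Lemma 5.5 turns it into a random two-channel environment with $\gamma,\Delta=r^{s+o(1)}$ as $r\to0$. This environment forces expected regret $\gamma/8$ per round for every horizon up to some $T_1=r^{-\bar d+o(1)}$. We place many copies of it along the last coordinate $y$.

**Step 1: visiting cells on a line.** Let $B:=8^{4\bar d}$ and $n_0:=2^B-1$. Run a binary search on $n_0$ cells: visit the middle cell, then continue in a uniformly random half. This makes $B$ visits.

For each cell, define a martingale along the search. While the cell is in the search range, its value $\tau\in\{-1,0,1\}$ is the direction from it to the visited cell.

- If $\tau=0$, the cell leaves the range at the next step, and its value freezes at the direction taken.
- If $\tau\ne0$, the cell leaves the range with probability $1/2$. Its value then freezes at $2\tau-\tau'$, where $\tau'$ is its value on the other branch.

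This martingale is bounded by 3 and vanishes on the visited cell. On every other cell, it points toward the visited cell with size at least 1.

Nest independent copies of the search inside the cells to depth $p$, where $p$ is maximal with $n:=n_0^p\le r^{-1/2}$. This visits $B^p$ distinct cells out of $n$. Define $\eta(y):=\sum_{l=1}^p8^{-l}\eta_l(y)$, where $\eta_l(y)$ is the final martingale value at $y$ of the depth-$l$ search whose range contains $y$. Then $|\eta|\le1$.

At any visit, the conditional mean of $\eta(y)$ is zero on the visited cell. Elsewhere, let $l$ be the first depth at which $y$ is separated from the visited cell. The earlier terms have mean zero, and the later terms total at most $\frac378^{-l}$. So the conditional mean points toward the visited cell, with size at least $q:=8^{-p}/2$. Give the cells length 4, and add a unit margin at each end on which $\eta=\pm1$ points inward.

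**Step 2: the losses.** Attach an independent two-channel environment to each visit, and run it for at most $T_1$ rounds. If the visited cell has center $y_0$, let $\psi$ be $y-y_0$ clipped to $[-1,1]$. Consider
$$\frac{1+\psi}2\mu^t(1,x)+\frac{1-\psi}2\mu^t(-1,x)+\frac{\gamma\psi^2}{64}+2\Delta(|y-y_0|-1)_+.$$
By Lemma 5.6(b), this function is jointly convex for $|y-y_0|\le1$, and it is $2\Delta$-Lipschitz in $y$. It is the infimal convolution in $y$ of that restriction with $2\Delta|\cdot|$, so it is convex everywhere.

Convolve it in $y$ with a smooth probability kernel of radius $\gamma/(128\Delta)$, and use the result as the mean loss. Values change by at most $\gamma/64$, and the second derivative in $y$ is at most $C\Delta^2/\gamma$. Since $n\le r^{-1/2}$, for small $r$ the loss is bounded by 1 and remains $s$-regular after $y$ is rescaled to $[0,1]$.

Let $\bar\psi$ be the smoothed $\psi$. Up to known nonnegative terms, playing $(x,y)$ is the two-channel mixed play at $x$ with channel mean $\bar\psi(y)$. Let $W_t$ be the regret of that mixed play in round $t$. Then $|W_t|\le3\Delta$, and Lemma 5.5 gives $\mathbf E\sum_tW_t\ge\gamma T/8$ for any $T\le B^pT_1$.

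**Step 3: two swap functions.** Put $\beta_0:=cq\gamma^2/\Delta^2$ and $\beta:=\beta_0q/5$. Let $F_1(x,y):=(x,y+\beta_0\eta(y))$.

To define $F_2$ on a cell that is ever visited, with center $y_0$, draw a channel with mean equal to that cell's $\bar\psi(y)$. Apply that cell's two-channel swap function to obtain $(k',x')$, and output $(x',y_0+k')$. Elsewhere, $F_2$ is the identity.

Inside the current cell, $F_2$ gains at least $W_t-\gamma/32$ in mean. There the displacement of $F_1$ has mean zero, so $F_1$ loses at most $C\beta_0^2\Delta^2/\gamma$ in mean. This is at most $\beta\gamma/64$ for small $c$.

Outside the current cell, the loss is linear in $y$ with slope $\pm2\Delta$. So $F_1$ gains at least $2\Delta\beta_0q=10\beta\Delta$ in mean. There $F_2$ moves $y$ by at most 3, and its move in $x$ costs at most $\Delta$, so it loses at most $7\Delta$.

In both cases, the mean gain of $F_1$ plus $\beta$ times that of $F_2$ is at least $\beta(W_t-3\gamma/64)$. Therefore one of the two has expected regret at least $\beta\gamma T/32$.

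**Step 4: the exponent.** With $\nu:=\log8/(2\log n_0)$, we have $q=r^{\nu+o(1)}$ and $B^p=r^{-4\bar d\nu+o(1)}$. Given $T$, take the least $J$ with $B^pT_1\ge T$. Then $T=r^{-\bar d(1+4\nu)+o(1)}$, and
$$\beta\gamma=r^{s+2\nu+o(1)}=T^{-\frac{s+2\nu}{\bar d(1+4\nu)}+o(1)}.$$
Since $(s+2\nu)/(1+4\nu)<s$, the regret exponent is strictly larger than $1-s/\bar d=\frac{d-1+s}{d-1+2s}$. Step 1 of Appendix E finishes the proof. □
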